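# Convergence to Nash Equilibrium: What Absolute Continuity Does and Does Not Rule Out

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandroni showed that Bayesian players in a discounted repeated game converge to Nash equilibrium if and only if their beliefs are almost absolutely continuous. His theorem excludes vanishingly small mixing probabilities, and it leaves the players only approximately optimal against the modified beliefs. I remove the first restriction, as he asked, and show that the modification of beliefs can be made uniformly small over all histories. I then require exact optimality. For pure strategies the equivalence survives if discount factors are raised by an arbitrarily small amount. At unchanged discount factors it fails. For patient players with pure strategies, convergence permits exactly the paths whose incentive shortfalls vanish, while absolute continuity permits exactly those whose shortfalls are summable. For two players with arbitrary behavior strategies, exact optimality can be kept under one further condition, a form of undominatedness that is necessary and sufficient.

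**Key words:** Repeated Games, Bayesian Learning, Absolute Continuity, Exact Best Responses.

## 1. Introduction

Kalai and Lehrer (93a) proved that optimizing players approach equilibrium play when the true distribution of play is absolutely continuous with respect to their beliefs. Players may also learn without this hypothesis. Someone with a uniform prior on the bias of a coin comes to forecast the next toss correctly, although he gives probability zero to the true limiting frequency.

Sandroni (95, 98) argued that such cases add nothing observable. His main theorem states that convergence to Nash equilibrium, in the weak topology, is equivalent to absolute continuity with respect to slightly modified beliefs.[^1] The theorem has two limitations.

The first is his assumption (R): all positive probabilities used by the players exceed a fixed positive constant. He leaves open whether it is needed. The second is that the players are only ε-optimal against the modified beliefs. Since the players of Kalai and Lehrer optimize exactly, the theorem does not say what absolute continuity rules out in their model.

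This paper obtains four results.

1. The theorem holds without (R), for any number of players and any behavior strategies. The modified beliefs can be taken uniformly close to the original ones at every history, on and off the path. Alternatively, they can be taken to contain a grain of truth (Proposition 4.1).

2. For pure strategies, the theorem holds with exact best responses and the same play path once the discount factors are raised, however slightly. A tail of that path is then an exact equilibrium path (Proposition 4.2).

3. At unchanged discount factors, absolute continuity does restrict behavior. For patient players with pure strategies, the restriction is precisely that the violations of the equilibrium incentive constraints be summable rather than merely vanishing (Proposition 4.3).

4. For two players with arbitrary behavior strategies, the theorem holds with exact best responses and unchanged discount factors if and only if neither strategy is asymptotically dominated (Proposition 4.4).

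Two examples show that neither the increase in patience nor the purity of strategies can be dropped from the second result.

[^1]: Proposition 4.6 of Sandroni (95). My comparisons are with this working paper. I have not been able to compare its text with the journal version, Sandroni (98).

## 2. The Model

### 2.1. The Stage Game

There are $n\ge2$ players. Player $i$ has a finite action set $\Sigma_i$ and a payoff function $u_i$ on $\Sigma=\prod_j\Sigma_j$, extended to mixed actions as usual. Adding a constant to $u_i$, I normalize his minmax value to zero:
$$\min_{x\in\prod_{j\ne i}\Delta(\Sigma_j)}\ \max_{a_i}u_i(a_i,x)=0 .$$
Let $m_{-i}$ attain the minimum. Put $M_i=\max u_i\ge0$ and $r_i=\max u_i-\min u_i$, so that $|u_i|\le r_i$.

### 2.2. The Infinitely Repeated Game

1. Actions are observed. A path is a sequence $w=(a^0,a^1,\dots)\in\Sigma^\infty$, and $w(t)$ is the history of its first $t$ profiles. The events determined by $w(t)$ form the algebra $\mathcal F_t$.

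2. A behavior strategy profile $g$ induces a measure $\mu_g$ on paths. I write $\mu_g(h)$ for the probability that play begins with $h$, and $g_h$ for the continuation of $g$ after $h$.

3. Player $i$ has discount factor $\lambda_i\in(0,1)$ and payoff $V_i(g)=E_{\mu_g}\sum_{t\ge0}\lambda_i^tu_i(a^t)$.

4. A *belief* of player $i$ is a strategy profile whose $i$-th component is his own strategy.

5. A *learning system* consists of a profile $f$ and beliefs $f^1,\dots,f^n$ such that each $f_i$ is a best response to $f^i_{-i}$, and $\mu_f(h)>0$ implies $\mu_{f^i}(h)>0$. These are Sandroni's standing assumptions. They imply that $f_i$ remains a best response after each $h$ with $\mu_{f^i}(h)>0$.

6. The weak distance between profiles is
$$d(g,g')=\sum_{m\ge1}2^{-m}\sup_{A\in\mathcal F_m}|\mu_g(A)-\mu_{g'}(A)|.$$

7. Let $\|g(h)-g'(h)\|$ be the sum over $j$ of the total variation distances between $g_j(h)$ and $g'_j(h)$. It is at most $n\,d(g_h,g'_h)$. Player $i$'s *forecast error* is $e^i(h)=\|f(h)-f^i(h)\|$.

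## 3. The Motivating Example

Player 1 chooses $A$ or $B$, and player 2 chooses whether to pay him. Player 1 gets 1 when paid and 0 otherwise. Player 2 always gets 0.

At date $t$, player 1 chooses $B$ with probability $2^{-t-1}$. Player 2 pays exactly when $B$ was chosen at the previous date, and holds correct beliefs. Player 1 believes that he is paid at date $t$ with probability $1/(t+2)$, whatever has happened. All strategies are best responses to these beliefs.

Almost surely $B$ occurs finitely often, so forecast errors vanish. Absolute continuity fails, because player 1 is sure that he will be paid infinitely often. Assumption (R) fails as well.

Sandroni's proof replaces the belief by the truth, from some date on, wherever true play has positive probability. Here this reveals to player 1 that $B$ is rewarded. At late dates his strategy then loses almost $\lambda_1$, so the modified belief does not justify it.

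Suppose instead that the belief is replaced by the truth *only at histories where it was already within $\delta$ of the truth*. At late dates it is corrected after $A$ and left alone after $B$. No forecast moves by more than $\delta$, so the value of no deviation changes much. Yet the new belief is eventually exactly right along almost every path, and this gives absolute continuity. The same device works in general.

## 4. Main Concepts and Results

The first two definitions are Sandroni's.

**Definition 4.1** A learning system *converges* if the following holds for $\mu_f$-almost every $w$ and every $\varepsilon>0$. For each large $t$ there is a Nash equilibrium of the repeated game, which may depend on $t$, within weak distance $\varepsilon$ of $f_{w(t)}$ and of every $f^i_{w(t)}$.

**Definition 4.2** A belief $k^i$ with $k^i_i=f_i$ is an *ε-perturbation* of $f^i$ if, for all $w$ in a set of $\mu_f$-probability at least $1-\varepsilon$ and all $t$,

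1. $d(k^i_{w(t)},f^i_{w(t)})\le\varepsilon$, and
2. $(f_i)_{w(t)}$ is an ε-best response to $(k^i_{-i})_{w(t)}$.

*Almost absolute continuity* holds if, for every $i$ and $\varepsilon>0$, some ε-perturbation $k^i$ satisfies $\mu_f\ll\mu_{k^i}$.

Let $K^i(\delta)$ be the set of beliefs $k^i$ with $k^i_i=f_i$ and $\|k^i(h)-f^i(h)\|\le\delta$ at *every* history $h$.

**Proposition 4.1** For every learning system, the following are equivalent.

(a) The system converges.

(b) Almost absolute continuity holds.

(c) For every $i$ and $\delta>0$ there is $k^i\in K^i(\delta)$ with $\mu_f\ll\mu_{k^i}$, such that $\max_{h\in\Sigma^t}\|k^i(h)-f^i(h)\|\to0$ and, $\mu_f$-almost surely, $k^i(w(t))=f(w(t))$ for all large $t$.

(d) For every $i$ and $\varepsilon>0$ there is an ε-perturbation $k^i$ with $\mu_{k^i}\ge c\,\mu_f$ for some $c>0$.

(e) For every $i$ and $\delta>0$, each event that is null under all beliefs in $K^i(\delta)$ is $\mu_f$-null.

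Moreover, whether or not the system converges,
$$\inf\{\delta:\mu_f\ll\mu_{k^i}\text{ for some }k^i\in K^i(\delta)\}=\operatorname*{ess\,sup}_{\mu_f}\ \limsup_{t}e^i(w(t)).\tag{1}$$

*Proof* - See Appendix.

The equivalence of (a) and (b) is Sandroni's theorem without (R). Condition (c) needs no exceptional set of positive probability, and it controls off-path beliefs too. Condition (d) is a grain of truth. Condition (e) is absolute continuity with respect to a family of null sets determined by the player's own belief.

I now turn to exact best responses.

**Proposition 4.2** Consider a learning system in which $f$ is pure, with play path $w$. Fix any $\lambda_i'\in(\lambda_i,1)$, $i=1,\dots,n$. The system converges if and only if, for every $\varepsilon>0$, there is a learning system $(g;k^1,\dots,k^n)$ for the discount factors $\lambda'_i$ such that

1. $g$ is pure and has play path $w$;
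2. $\mu_{k^i}(\{w\})>0$ for every $i$;
3. $d(k^i_{w(t)},f^i_{w(t)})\le\varepsilon$ for every $i$ and every $t$.

In that case, some tail of $w$ is the play path of an exact Nash equilibrium for the discount factors $\lambda_i'$.

*Proof* - See Appendix.

The players in the new system optimize exactly and their beliefs contain a grain of truth. They satisfy the hypotheses of Kalai and Lehrer in full. To see what is lost when the discount factors cannot be raised, I measure how far a path is from equilibrium.

**Definition 4.3** For a path $w$, let
$$S^i_t=\sum_{s\ge0}\lambda_i^su_i(a^{t+s}),\qquad b^i_t=\max_{a_i}u_i(a_i,a^t_{-i})\ge0 .$$
The *shortfall* of player $i$ at date $t$ is $\gamma^i_t=\max\{b^i_t-S^i_t,0\}$. Put $\gamma_t=\max_i\gamma_t^i$.

A deviator can be held to zero from the next date on, and can always secure zero. So $w$ is a Nash equilibrium path exactly when all shortfalls are zero.

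**Proposition 4.3** Let $w$ be a path.

(a) If $w$ is the play path of a convergent learning system with pure strategies, then $\gamma_t\to0$.

(b) If $w$ has positive probability in a learning system, pure or not, with $\mu_f\ll\mu_{f^i}$ for all $i$, then $\sum_t\gamma_t<\infty$.

(c) If $\lambda_iM_i/(1-\lambda_i)\ge5r_i$ for every $i$, then the converses of (a) and (b) hold, with pure strategies.

*Proof* - See Appendix.

**Example 4.1** Take the prisoner's dilemma in which the payoff to the player whose action is listed first is
$$u(C,C)=2,\quad u(D,C)=3,\quad u(C,D)=-1,\quad u(D,D)=0 .$$
Fix any common discount factor $\lambda\ge7/8$. The condition in (c) holds. I construct a path of profiles $CC$ and $DD$ whose shortfalls vanish but are not summable. On such a path there is no shortfall at $DD$, and there is one at $CC$ only if $S_t<3$.

The path consists of blocks $m=1,2,\dots$. Block $m$ is $CC$, then a word of length $N$, then $CC$, where $N$ satisfies $2\lambda^N/(1-\lambda)\le1/(2m)$. To define the word, put $z_0=(1-1/m)/\lambda$. For $0\le s<N$:

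- if $z_s<3$, letter $s$ is $DD$ and $z_{s+1}=z_s/\lambda$;
- otherwise, letter $s$ is $CC$ and $z_{s+1}=(z_s-2)/\lambda$.

All $z_s$ lie in $[0,3/\lambda]$. At the last date of the block, $S_t\ge2+2\lambda\ge3/\lambda\ge z_N$. Hence the value at letter $s$ lies between $z_s$ and $z_s+2\lambda^{N-s}/(1-\lambda)$. The only shortfall in the block is therefore at its first date, and it lies in $[1/(2m),1/m]$.

By Proposition 4.3, convergent learners produce this path, but exact optimizers with absolutely continuous beliefs give it probability zero. Thus Proposition 4.2 is false with $\lambda_i'=\lambda_i$.

**Example 4.2** This example develops Sandroni's remark on matching pennies. Payoffs are $\pm1$. Each player believes that the other tosses a fair coin, and at date $t$ plays heads with probability $\frac12+\frac14(t+1)^{-1/2}$. Forecast errors vanish, so the system converges (Lemma A.1).

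Take any discount factors and any learning system with the same distribution of play. Let $W(h)$ be player 1's subjective value after $h$, and $p(h)$ the probability he gives to player 2 playing heads. Both of his actions are optimal at every history. Averaging over them cancels the stage payoff, so $\sup W$ is at most his discount factor times $\sup W$. Hence $W\le0$. He can secure $|2p(h)-1|$, so $p\equiv\frac12$. By Kakutani's (48) theorem on product measures, this belief is singular to true play, since the squared biases are not summable. Thus no change of discount factors extends Proposition 4.2 to mixed strategies.

With two players, the obstruction can be identified for all behavior strategies and all discount factors.

**Definition 4.4** Let $n=2$. The strategy $f_i$ is *asymptotically dominated* in the profile $f$ if there is $\beta>0$ with the following property. For every $\delta>0$ there are an event $A\in\bigcup_t\mathcal F_t$ with $\mu_f(A)\ge\beta$, a strategy $l$ of player $i$, and $c>0$ such that
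$$c\,[V_i(l,s)-V_i(f_i,s)]\ge\mu_{(f_i,s)}(A)-\delta\quad\text{for every strategy $s$ of the opponent.}$$

In words, a rescaled deviation risks almost nothing, and gains whenever the opponent makes $A$ likely. The definition makes no reference to beliefs.

**Proposition 4.4** For a two-player learning system, the following are equivalent.

(a) For every $i$ and $\varepsilon>0$ there is an ε-perturbation $k^i$ such that $\mu_f\ll\mu_{k^i}$ and $f_i$ is an exact best response to $k^i_{-i}$.

(b) The system converges, and neither $f_1$ nor $f_2$ is asymptotically dominated.

*Proof* - See Appendix.

## 5. Conclusion

The closest work is Sandroni (95, 98). Lehrer and Smorodinsky (97) give sufficient conditions for convergence that are weaker than absolute continuity. Noguchi (15) characterizes the sets of measures with which one prior can weakly merge. Norman (22) shows that it is enough for optimal play to be learnable, and Kang (26) proves weak Nash convergence for players who optimize only asymptotically. Those papers ask when players learn. The question here is whether behavior that converges can be reproduced under absolute continuity. Levy (15) shows that rational learning may stay singular to every exact equilibrium. By Proposition 4.2, any increase in patience removes this obstacle for pure strategies.

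Several ingredients are borrowed.

- Lemma A.1 combines Kalai and Lehrer (93b, 94) with Sandroni's Proposition 4.5. I include its proof for completeness.
- The event used for condition (e) is a calibration test, as in Kalai, Lehrer and Smorodinsky (99).
- Monotonicity of *exact* equilibria in the discount factor goes back to Abreu, Pearce and Stacchetti (90), and is studied for paths by Berg (17). Proposition 4.2 builds on that idea. It uses the extra patience to turn an asymptotic equilibrium into an exact one, and to extinguish forecast errors at a geometric rate.
- Proposition 4.4 joins the duality between dominance and beliefs of Pearce (84) to a Halmos–Savage argument of the kind used by Klein and Schachermayer (96).

With approximate optimization, absolute continuity excludes no convergent behavior. With exact optimization at given discount factors, it does. I have not characterized what it excludes when three or more players randomize. The set of independent beliefs is then not convex, and the proof of Proposition 4.4 does not apply.

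## Appendix

When one player is fixed, I drop his index from $u,\lambda,M,r,V,e,S,b$ and $\gamma$. I use the theorem of Blackwell and Dubins (62): if $\mu_f\ll\mu_k$, then $\mu_{f_{w(t)}}$ and $\mu_{k_{w(t)}}$ approach each other in total variation, $\mu_f$-almost surely.

Coupling two profiles optimally until their plays first differ gives
$$\sup_{A\in\mathcal F_m}|\mu_g(A)-\mu_{g'}(A)|\le\sum_{s<m}E_{\mu_g}\|g(w(s))-g'(w(s))\|.\tag{2}$$

**Lemma A.1** A learning system converges if and only if $e^i(w(t))\to0$, $\mu_f$-almost surely, for every $i$.

*Proof* - Necessity follows from $e^i(h)\le n\,d(f_h,f^i_h)$.

For sufficiency, $X_t=E_{\mu_f}[\sup_{s\ge t}e^i(w(s))\mid\mathcal F_t]$ is a nonnegative supermartingale whose mean tends to zero. So $X_t\to0$ almost surely. By (2), $d(f_{w(t)},f^i_{w(t)})\le2X_t\to0$.

It remains to find, for each $\varepsilon>0$, an $\eta>0$ with this property: if every $g_i$ is a best response to a belief $g^i$ with $d(g,g^i)\le\eta$, then $g$ is within $\varepsilon$ of a Nash equilibrium. Suppose there is none. Profiles form a compact space under pointwise convergence, on which $d$ and the $V_i$ are continuous. So counterexamples with $\eta\to0$ have a limit in which $\mu_g=\mu_{g^i}$, each $g_i$ is a best response to $g^i_{-i}$, and no Nash equilibrium has play distribution $\mu_g$.

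At histories with $\mu_g(h)>0$ we have $g^i(h)=g(h)$. Let $\hat g=g$ there. When play first leaves these histories, some player $i$ has used an action of probability zero. Select one such $i$, and let $\hat g$ follow $g^i$ from then on. A lone deviator $i$ faces exactly $g^i_{-i}$. So $\hat g$ is a Nash equilibrium with $\mu_{\hat g}=\mu_g$, a contradiction. q.e.d.

**Lemma A.2** Let $\mu_f(h)>0$ and $k^i_i=f_i$. Suppose $\|k^i(h,h')-f^i(h,h')\|\le\delta$ for all $h'$ of length less than $L\le\infty$. Then $d(k^i_h,f^i_h)\le2\delta+2^{-L}$, and $(f_i)_h$ is a $2\rho$-best response to $(k^i_{-i})_h$, where
$$\rho=r\left[\frac{\delta}{(1-\lambda)^2}+\frac{\lambda^L}{1-\lambda}\right].$$

*Proof* - Fix any continuation strategy of $i$. By (2), the two beliefs give distributions of the next $m\le L$ profiles that differ by at most $m\delta$. Summing over $m$ bounds $d$. It also shows that the two payoffs of that strategy differ by at most $\rho$. Since $(f_i)_h$ is optimal under $f^i_h$, the claim follows. q.e.d.

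**Lemma A.3** Suppose that $\mu_f(h)>0$ implies $\mu_k(h)>0$, and that $\mu_f$-almost surely $k(w(t))=f(w(t))$ for all large $t$. Then $\mu_f\ll\mu_k$.

*Proof* - For $h$ with $\mu_f(h)>0$, let $G_h$ be the closed set of paths through $h$ along which $k=f$ from $h$ onward. On each cylinder that extends $h$ and meets $G_h$, we have $\mu_f=[\mu_f(h)/\mu_k(h)]\,\mu_k$. The intersection of $G_h$ with a cylinder is a decreasing limit of finite unions of such cylinders. So the identity holds on all Borel subsets of $G_h$. The countably many sets $G_h$ cover $\mu_f$-almost all paths. q.e.d.

**Proof of Proposition 4.1** Fix $i$. By Lemma A.1, (a) may be read as $e(w(t))\to0$ almost surely.

*(a) ⇒ (c).* Choose $t_1<t_2<\cdots$ with $\mu_f\{\sup_{t\ge t_m}e(w(t))>\delta/m\}\le2^{-m}$. Put $\delta_t=\delta$ for $t<t_1$, and $\delta_t=\delta/m$ for $t_m\le t<t_{m+1}$. For $h$ of length $t$, let
$$k^i(h)=\begin{cases}f(h)&\text{if }e(h)\le\delta_t,\\ f^i(h)&\text{otherwise.}\end{cases}$$
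Then $\|k^i(h)-f^i(h)\|\le\delta_t$. By Borel–Cantelli, almost surely $k^i(w(t))=f(w(t))$ for all large $t$. If $\mu_f(h)>0$, each step of $h$ has positive probability under both $f$ and $f^i$, hence under $k^i$. Lemma A.3 gives $\mu_f\ll\mu_{k^i}$.

*(a) ⇒ (d).* Fix $\delta\in(0,1)$ and integers $N>L$. Call $h$ *bad* if $e(h)>\delta$. If $h$ is bad and has fewer than $N$ bad proper prefixes, put $k^i_j(h)=(1-\delta)f^i_j(h)+\delta f_j(h)$ for all $j$. Otherwise put $k^i(h)=f(h)$.

The first case occurs at most $N$ times along any path. So $\mu_{k^i}\ge\delta^{nN}\mu_f$ on cylinders, and hence on all events.

Suppose $w$ has at most $N-L$ bad prefixes. Every extension of $w(t)$ by fewer than $L$ steps has fewer than $N$ bad proper prefixes. At such a history $k^i$ is within $n\delta$ of $f^i$. Choose $\delta$ small and $L$ large, so that Lemma A.2 gives both requirements of Definition 4.2. Almost every path has finitely many bad prefixes, so these paths $w$ have probability at least $1-\varepsilon$ when $N$ is large.

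*(c) ⇒ (b)* is Lemma A.2 with $L=\infty$. The implications *(d) ⇒ (b)* and *(c) ⇒ (e)* are immediate.

*(b) ⇒ (a).* By Blackwell–Dubins, $\|k^i(w(t))-f(w(t))\|\to0$ almost surely. Hence $\limsup_te(w(t))\le n\varepsilon$ with probability at least $1-\varepsilon$. Let $\varepsilon\to0$.

*(e) ⇒ (a).* Suppose (a) fails. Then there are $j\ne i$, $a_j\in\Sigma_j$ and $\beta>0$ such that, with positive probability,
$$f_j(w(t))(a_j)-f^i_j(w(t))(a_j)\ge\beta$$
at infinitely many dates. Call these dates *selected*. Let $E$ be the event that infinitely many dates are selected and that the averages of $\mathbf 1\{a^t_j=a_j\}-f^i_j(w(t))(a_j)$ over them have lower limit at least $\beta$.

Under any profile $k$, the strong law for bounded martingale differences applies to $\mathbf 1\{a^t_j=a_j\}-k_j(w(t))(a_j)$. Its averages over the selected dates tend to zero almost surely when there are infinitely many. Thus $\mu_f(E)>0$, while $\mu_k(E)=0$ for all $k\in K^i(\beta/2)$. This contradicts (e).

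*Formula (1).* If $k^i\in K^i(\delta)$ and $\mu_f\ll\mu_{k^i}$, Blackwell–Dubins gives $\limsup_te(w(t))\le\delta$ almost surely. Conversely, if $\delta$ exceeds the right side of (1), use the construction for (c) with $\delta_t\equiv\delta$. q.e.d.

**Lemma A.4** Fix any discount factor and a belief $k$ of player $i$. Consider the condition
$$V(k_h)\ge\max_{a_i}u(a_i,k_{-i}(h))\quad\text{whenever }\mu_k(h)>0,\tag{3}$$
whose right side is nonnegative. If $k_i$ is a best response to $k_{-i}$, then (3) holds. Conversely, (3) implies that $k_i$ is a best response, provided $k_i$ is pure and the opponents play $m_{-i}$ forever once $i$ has departed from $k_i$.

*Proof* - Playing a one-period best reply at every date earns the right side of (3) at $h$, and at least zero at each later date. This proves the first claim.

For the second, it suffices to consider pure deviations. A pure deviation produces the same play as $k_i$ until the first history $h$ at which it differs. From there it earns at most the right side of (3). q.e.d.

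**Lemma A.5** Let $k_i$ be a best response to $k_{-i}$, and let $\mu_k(w(t))>0$ for all $t$. Put $\pi_t=1-\mu_k(w(t+1))/\mu_k(w(t))$. Then player $i$'s shortfalls on $w$ satisfy
$$\gamma_t\le\frac{2r}{1-\lambda}\sum_{s\ge0}\lambda^s\pi_{t+s}.$$

*Proof* - Starting from $w(t)$, play leaves $w$ by date $t+s$ with probability at most $\pi_t+\dots+\pi_{t+s}$. Hence
$$V(k_{w(t)})\le S_t+\frac r{1-\lambda}\sum_{s\ge0}\lambda^s\pi_{t+s}.$$
By (3), $V(k_{w(t)})\ge b_t-r\pi_t$. Combine the two bounds. q.e.d.

**Proof of Proposition 4.2** Fix $i$, and define $\pi_t<1$ from $f^i$ as in Lemma A.5. Since $f$ is pure, $\pi_t\le e(w(t))\le n\pi_t$. So convergence means that $\pi_t\to0$ for every player.

Suppose the new systems exist. By property 2, the probability under $k^i$ of leaving $w$ at date $t$ tends to zero. By property 3, $\limsup_t\pi_t\le\varepsilon$. As $\varepsilon$ is arbitrary, the original system converges.

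Now assume $\pi_t\to0$. Primes denote values computed with $\lambda'$.

*Step 1: $S'_t\ge b_t$ for all large $t$.* Iterating $S'_t-S_t=\lambda'(S'_{t+1}-S_{t+1})+(\lambda'-\lambda)S_{t+1}$ gives
$$S'_t=S_t+(\lambda'-\lambda)\sum_{s\ge0}(\lambda')^sS_{t+1+s}.$$
By Lemma A.5, $\gamma_t\to0$. Also $S_t\ge b_t-\gamma_t\ge-\gamma_t$. Hence
$$S'_t\ge b_t+(\lambda'-\lambda)S_{t+1}-o(1).$$

Call $t$ *costly* if $b_t>u(a^t)$. As $\Sigma$ is finite, $b_t-u(a^t)$ exceeds a fixed $c>0$ at all costly dates. At such a date, $\lambda S_{t+1}=S_t-u(a^t)\ge c-\gamma_t$. So $S'_t>b_t\ge0$ at all late costly dates.

At any other date, $u(a^t)=b_t\ge0$. If $t$ is late and not costly, payoffs are nonnegative until the next costly date. If that date exists, $S'$ is nonnegative there. So $S'_t\ge u(a^t)=b_t$. This proves Step 1, and with it the last sentence of the proposition.

*Step 2: the new belief.* Suppose first that $M>0$, and choose $\bar a$ with $u(\bar a)=M$. Put
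$$\kappa=\frac{\lambda'M}{1-\lambda'}-\frac{\lambda M}{1-\lambda}>0,\qquad Q=\frac{3^nr}{1-\lambda'}.$$
Choose $T$ so that, for all $t\ge T$, we have $S'_t\ge b_t$ and $\pi_t\le\min\{\varepsilon/2,\ \kappa/(2Q)\}$. Define
$$\theta_T=1,\qquad\theta_{t+1}=\frac{\lambda}{\lambda'}\cdot\frac{\theta_t(1-\pi_t)}{1-\theta_t\pi_t}\le\frac\lambda{\lambda'}\,\theta_t .$$
Write $[a]$ for the point mass at $a$. For $t\ge T$ let
$$x_t=\bigotimes_{j\ne i}\big((1-\theta_t)[a^t_j]+\theta_tf^i_j(w(t))\big),\qquad y_t=(1-\theta_t)[a^t_{-i}]+\theta_tf^i_{-i}(w(t)).$$

The correlated distribution $y_t$ is used only for comparison. Put $D_j=f^i_j(w(t))-[a^t_j]$, so that $\|D_j\|_1\le2\pi_t$, and expand both distributions in the $D_j$. Terms of order zero and one agree. A term involving a set $J$ of at least two opponents has coefficient $\theta_t^{|J|}$ in $x_t$ and $\theta_t$ in $y_t$. Therefore
$$\|x_t-y_t\|_1\le\theta_t\sum_{|J|\ge2}(2\pi_t)^{|J|}\le3^n\theta_t\pi_t^2.\tag{4}$$

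Define $k=k^i$, and with it $g_i=k_i$, by induction on the length of histories. Once $i has$ departed from $g_i$, the opponents play $m_{-i}$ and $g_i$ is any pure action. The other histories fall into three classes.

(i) At histories that do not begin with $w(T)$, $k=f^i$.

(ii) At $w(t)$ with $t\ge T$, player $i$ plays $a^t_i$ and the opponents play $x_t$.

(iii) After the opponents have left $w$ at a date $t\ge T$, the profile $\bar a$ is played.

*Step 3: optimality.* I verify (3) for $\lambda'$. It is clear in class (iii).

For class (ii), let $W_t=V(f^i_{w(t)})$ and $Z_t=V'(k_{w(t)})$, and put
$$Y_t=\theta_tW_t+(1-\theta_t)S'_t .$$
For a distribution $x$ on the opponents' actions, let
$$\Phi_t(x,z)=u(a_i^t,x)+\lambda'\Big[x(a^t_{-i})\,z+\big(1-x(a^t_{-i})\big)\frac M{1-\lambda'}\Big].$$
Then $Z_t=\Phi_t(x_t,Z_{t+1})$.

We have $y_t(a^t_{-i})=1-\theta_t\pi_t$ and $(1-\theta_t\pi_t)(1-\theta_{t+1})\ge1-\theta_t$. Since $S'_{t+1}\ge0$, it follows that
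$$\lambda'(1-\theta_t\pi_t)Y_{t+1}\ge\lambda\theta_t(1-\pi_t)W_{t+1}+\lambda'(1-\theta_t)S'_{t+1}.$$
Moreover,
$$W_t\le u(a^t_i,f^i_{-i}(w(t)))+\lambda(1-\pi_t)W_{t+1}+\pi_t\frac{\lambda M}{1-\lambda}.$$
Together these give $\Phi_t(y_t,Y_{t+1})\ge Y_t+\kappa\theta_t\pi_t$.

The quantity $\Phi_t(x,Y_{t+1})$ is the expectation under $x$ of a function bounded by $r/(1-\lambda')$. By (4), replacing $y_t$ with $x_t$ costs at most $Q\theta_t\pi_t^2\le\kappa\theta_t\pi_t/2$. Hence
$$Z_t-Y_t\ge\lambda'x_t(a^t_{-i})(Z_{t+1}-Y_{t+1})+\kappa\theta_t\pi_t/2 .$$
The sequence $Z_t-Y_t$ is bounded and $\lambda'<1$, so its infimum is nonnegative. Consequently $Z_t\ge Y_t+\kappa\theta_t\pi_t/2$.

On the other hand, (4), Step 1, and (3) for the original belief give
$$\max_{a_i}u(a_i,x_t)\le(1-\theta_t)b_t+\theta_tW_t+Q\theta_t\pi_t^2\le Y_t+\kappa\theta_t\pi_t/2 .$$
This proves (3) in class (ii). It also shows that $Z_T\ge Y_T=W_T$.

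For class (i), put $\Delta(h)=V'(k_h)-V(f^i_h)$. Let $h$ be in class (i) with $\mu_k(h)>0$, so that $\mu_{f^i}(h)>0$ too. Each successor $h^+$ of positive probability is in class (i) or equals $w(T)$. By Lemma A.4, $V(f^i_{h^+})\ge0$. Thus
$$\Delta(h)=\lambda'E\,\Delta(h^+)+(\lambda'-\lambda)E\,V(f^i_{h^+})\ge\lambda'E\,\Delta(h^+).$$
Since $\Delta$ is bounded and $\Delta(w(T))\ge0$, we get $\Delta(h)\ge0$ at all these histories. As $k(h)=f^i(h)$ there, (3) for $f^i$ implies (3) for $k$. By Lemma A.4, $g_i$ is an exact best response.

If $M=0$, take $T$ with $\pi_t\le\varepsilon/2$ for $t\ge T$. Let $k=f^i$, except that $k(w(t))=f(w(t))$ for $t\ge T$. Because $u\le0$ and $V(f^i)\ge0$, player $i$ gets zero at every profile that occurs with positive probability under $f^i$. The same is then true under $k$. So $g_i=f_i$ is optimal for any discount factor.

*Step 4: properties 1–3.* Each $g_i$ is pure and follows $w$. Under $k$, the probability of leaving $w$ at date $t$ is at most $\pi_t<1$. For $t\ge T$ it is at most $n\theta_t$ (zero if $M=0$), which is summable. So $\mu_k(\{w\})>0$.

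Starting from $w(t)$ with $t\ge T$, both $k$ and $f^i$ follow $w$ for $m$ dates with probability at least $1-m\varepsilon/2$. Their distance on $\mathcal F_m$ is thus at most $m\varepsilon/2$. Starting from $w(t)$ with $t<T$, they generate the same play unless and until $w(T)$ is reached, so the same bound holds. Summing over $m$ gives $d\le\varepsilon$. q.e.d.

**Proof of Proposition 4.3** Apply Lemma A.5 with $k=f^i$. In (a), $\pi_t\to0$. In (b), $\prod_t(1-\pi_t)=\mu_{f^i}(\{w\})>0$, so $\sum_t\pi_t<\infty$. Both claims follow.

For (c), fix $i$. If $r=0$, let him follow $w$ and hold correct beliefs. Otherwise $M>0$, so some opponent $j$ has at least two actions. Put $\eta_t=\min\{1/2,\ \gamma_t/(2r)\}$, and define a belief $k$ with pure $k_i$ as follows.

- At $w(t)$ everyone follows $w$, except that $j$ takes another action with probability $\eta_t$.
- After the opponents leave $w$, a profile $\bar a$ with $u(\bar a)=M$ is played.
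- Overriding the previous rule, once $i$ departs from his own strategy the opponents play $m_{-i}$ forever.

If $j$ leaves $w$ at date $t$, player $i$'s value from that date is at least $-r+\lambda M/(1-\lambda)\ge4r$. So $Z_t=V(k_{w(t)})$ satisfies
$$Z_t\ge(1-\eta_t)(u(a^t)+\lambda Z_{t+1})+4r\eta_t .$$
Let $Y_t=S_t$ if $\gamma_t=0$, and $Y_t=b_t+r\eta_t$ otherwise. In both cases $Y_t\ge S_t$ and $Y_t\ge b_t+r\eta_t\ge0$. I claim that
$$Y_t\le(1-\eta_t)(u(a^t)+\lambda Y_{t+1})+4r\eta_t .$$

- If $\gamma_t=0$, this follows from $Y_{t+1}\ge S_{t+1}$.
- If $0<\gamma_t\le r$, the right side is at least $(1-\eta_t)(b_t-2r\eta_t)+4r\eta_t\ge b_t+r\eta_t$.
- If $\gamma_t>r$, the right side is at least $-r/2+2r\ge b_t+r/2$.

Thus $Z_t-Y_t\ge\lambda(1-\eta_t)(Z_{t+1}-Y_{t+1})$, and boundedness gives
$$Z_t\ge Y_t\ge b_t+r\eta_t\ge\max_{a_i}u(a_i,k_{-i}(w(t))).$$
Condition (3) is clear where $\bar a$ is played. By Lemma A.4, $k_i$ is a best response.

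Doing this for every player gives a learning system with pure strategies, play path $w$, and forecast errors $\eta_t\le1/2$. If the shortfalls vanish, the system converges by Lemma A.1. If they are summable, each belief gives $w$ probability $\prod_t(1-\eta_t)>0$. q.e.d.

**Proof of Proposition 4.4** *(a) ⇒ (b).* Convergence follows from Proposition 4.1. If $f_i$ were asymptotically dominated, take $s=k^i_{-i}$ in Definition 4.4. For every $\delta>0$ we would obtain an event with $\mu_f(A)\ge\beta$ and $\mu_{k^i}(A)\le\delta$. This contradicts $\mu_f\ll\mu_{k^i}$.

*(b) ⇒ (a).* I use the minimax theorem of Fan (53). If $X$ is compact and convex, $Y$ is convex, and $F$ is affine in each variable and continuous in $x$, then $\max_x\inf_yF=\inf_y\max_xF$.

Identify a strategy with its realization plan, which assigns to each history the product of the probabilities of that player's actions along it. Plans form a compact convex set under pointwise convergence. The payoff $V(l,s)$ is continuous and affine in each plan. The cylinder probabilities of $\mu_s:=\mu_{(f_i,s)}$ are continuous and affine in $s$.

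Let $B$ be the set of plans $s$ to which $f_i$ is a best response. It is compact and convex, and contains $f^i_{-i}$. The functions $G(s)=c[V(l,s)-V(f_i,s)]$, with $c>0$, form a convex set. The supremum of $G(s)$ over this set is $0$ if $s\in B$ and $+\infty$ otherwise. Hence, for $A\in\bigcup_t\mathcal F_t$,
$$\max_{s\in B}\mu_s(A)=\max_s\inf_G\,[\mu_s(A)-G(s)]=\inf_G\max_s\,[\mu_s(A)-G(s)].$$

Fix $\beta\in(0,1/2]$. Since $f_i$ is not asymptotically dominated, there is $\delta>0$ such that this quantity is at least $\delta$ whenever $\mu_f(A)\ge\beta$.

Let $Y$ be the convex set of functions $\varphi:\Sigma^\infty\to[0,1]$ that depend on finitely many dates and satisfy $\int\varphi\,d\mu_f\ge2\beta$. For $\varphi\in Y$ we have $\mu_f\{\varphi\ge\beta\}\ge\beta$, so $\max_{s\in B}\int\varphi\,d\mu_s\ge\beta\delta$. By the minimax theorem again, a single $s_\beta\in B$ satisfies $\int\varphi\,d\mu_{s_\beta}\ge\beta\delta$ for all $\varphi\in Y$.

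Every event can be approximated, in the measure $\mu_f+\mu_{s_\beta}$, by events in $\bigcup_t\mathcal F_t$. Therefore $\mu_{s_\beta}(E)=0$ implies $\mu_f(E)\le2\beta$. The plan $s^*=\sum_{m\ge1}2^{-m}s_{1/(2m)}$ lies in $B$ and satisfies $\mu_f\ll\mu_{s^*}$.

Let $k^*=(f_i,s^*)$, and let $k^i$ be the belief with opponent's plan $(1-\alpha)f^i_{-i}+\alpha s^*$, where $0<\alpha<1$. This plan lies in $B$, and $\mu_f\ll\mu_{k^i}$. In particular, $f_i$ is an exact best response after each $h$ with $\mu_f(h)>0$. At such $h$, Bayes' rule gives
$$d(k^i_h,f^i_h)=p(h)\,d(k^*_h,f^i_h),\qquad p(h)=\frac{\alpha\,\mu_{k^*}(h)}{\mu_{k^i}(h)}\le1 .$$

By convergence and Blackwell–Dubins, $d(k^*_{w(t)},f^i_{w(t)})\to0$ almost surely. Choose $T$ so that, with probability at least $1-\varepsilon$, this distance is at most $\varepsilon$ for all $t\ge T$. Then choose $\alpha$ so small that $p(h)\le\varepsilon$ at the finitely many histories of length less than $T$ with $\mu_f(h)>0$. Since $d\le1$, the belief $k^i$ is an ε-perturbation. q.e.d.
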